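# EXACT ALMOST SURE RATES FOR THE MODE OF A MULTIVARIATE RECURSIVE KERNEL DENSITY ESTIMATOR UNDER STRONG MIXING

Claude

*Autonomous unpublished manuscript*

We study the maximizer of the stochastic approximation kernel density estimator, for a smooth kernel, a nondegenerate interior mode, and regularly varying stepsizes and bandwidths. The observations are identically distributed, with bounded bivariate densities and mixing coefficients $O(n^{-\nu})$, where $\nu>0$ is arbitrary. Outside two critical surfaces of parameters, we decide when the estimator is strongly consistent and find the exact worst-case exponent of its stochastic error. When the independent-data term strictly dominates, the bandwidth is large enough and the density has three bounded derivatives, we also prove a strong Gaussian approximation and identify the almost sure limit set.

2000 *Mathematics Subject Classification.* 62G05; 62G07; 62L20; 60F15.

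*Key words and phrases.* Density estimation; Stochastic approximation; Mode; Strong mixing; Almost sure rate; Strong approximation.

## 1. Introduction

Recursive kernel estimators can be updated as observations arrive, which makes them natural tools for locating the mode of a time series. This paper determines how much serial dependence can slow them down.

Let $X_1,X_2,\dots$ be $\mathbb R^d$-valued random vectors with common density $f$. Let $\Omega\subset\mathbb R^d$ be compact, and let $\theta$ be the unique maximizer of $f$ on $\Omega$. Given a kernel $K$, stepsizes $(\gamma_n)$ and bandwidths $(h_n)$, put $K_h=h^{-d}K(\cdot/h)$. The estimator of Mokkadem, Pelletier and Slaoui [12] is
$$f_n(y)=(1-\gamma_n)f_{n-1}(y)+\gamma_nK_{h_n}(y-X_n).$$
A constant initial value does not affect the maximizer, so we take $f_0=0$. Then
$$f_n(y)=\sum_{i=1}^nw_{n,i}K_{h_i}(y-X_i),\qquad w_{n,i}=\pi_n\pi_i^{-1}\gamma_i,\qquad \pi_n=\prod_{j=2}^n(1-\gamma_j).$$
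The mode estimator is any measurable choice of
$$\theta_n\in\arg\max_{y\in\Omega}f_n(y).\tag{1}$$

**Definition 1.1** ([17]). For two $\sigma$-fields, let $\alpha(\mathcal F,\mathcal G)=\sup\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:A\in\mathcal F,\ B\in\mathcal G\}$. The strong mixing coefficients of $(X_i)$ are
$$\alpha(n)=\sup_k\alpha\big(\sigma(X_i,\,i\le k),\ \sigma(X_i,\,i\ge k+n)\big).$$

For independent data, the kernel mode was studied by Parzen [14] and Romano [16], and a fully recursive algorithm by Tsybakov [20]. Mokkadem and Pelletier [11] proved a compact law of the iterated logarithm for the nonrecursive estimator. Mokkadem, Pelletier and Thiam [13] proved one for the recursive estimator with $\gamma_n=1/n$.

For dependent data, results on mode estimation include [7], [9], [22] and the recent paper [1]. The closest work is that of Ben Khadher and Slaoui [2], who treat (1) for $\alpha(n)=O(n^{-\nu})$ with $\nu\ge3$. Under further restrictions on the parameters, they state the rate $(\gamma_nh_n^{-d}\log n)^{1/4}$ for small bandwidths and $h_n(\log n)^{1/4}$ for large ones. As in [1], the rate is the square root of a uniform bound for the density estimator.

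Under the assumptions of Section 2, which include a smoother kernel than in [2], we obtain the following.

- We give an explicit almost sure exponent $\rho$ for every $\nu>0$ above a consistency threshold. Below the threshold, consistency can fail.
- We show that $\rho$ cannot be improved, for any admissible $f$ and $K$, except possibly on one surface of parameters in dimension $d\ge4$. The exponent can be discontinuous in $\nu$.
- For large bandwidths, a thrice differentiable density and $\nu$ above the exact threshold for the independent-data exponent, we approximate $\theta_n$ by a Gaussian recursion. This extends the limit set found in [13] to mixing data and general stepsizes.

For $\gamma_n=1/n$, the best rate stated in [2] is $n^{-1/(d+4)}$, up to logarithms. For a density with three bounded derivatives we reach $n^{-2/(d+6)}\sqrt{\log\log n}$ as soon as $\nu>\max\{d/6,\min(2,6/d)\}$, and this threshold is sharp. Our lower bounds also show that the mixing condition of [2] needs a correction.

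Section 2 states the results, Section 3 gives examples, and Section 4 concludes. The proofs are in Section 5.

## 2. Assumptions and main results

**Definition 2.1.** A positive sequence $(v_n)$ belongs to $\mathcal{GS}(v^*)$ if $n(1-v_{n-1}/v_n)\to v^*$.

Put $k_d=\lfloor d/2\rfloor+1$. We use the following assumptions.

**(A1)** $K$ is a probability density of class $C^{k_d+2}$ with $\int zK(z)\,dz=0$. It and its partial derivatives up to that order are $O((1+|z|)^{-d-3})$.

**(A2)**
(i) $(\gamma_n)\in\mathcal{GS}(-\alpha)$ with $\alpha\in(0,1]$, $\gamma_1\le1$, and $\gamma_n<1$ for $n\ge2$.
(ii) $(h_n)\in\mathcal{GS}(-a)$ with $0<a<\alpha/d$.
(iii) $\xi=\lim(n\gamma_n)^{-1}$ exists, and $\xi\max\{a,(\alpha-ad)/2\}<1$.

**(A3)** $f$ is of class $C^2$ on $\mathbb R^d$, and is bounded together with its first two derivatives. The mode $\theta$ is interior to $\Omega$, and $H=\nabla^2f(\theta)$ is nonsingular.

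**(A4)** The pairs $(X_i,X_j)$, $i\ne j$, have densities bounded on $\mathbb R^{2d}$ by a common constant.

**(A5)** $\alpha(n)=O(n^{-\nu})$ for some $\nu>0$.

*Remark 2.1.* The Gaussian kernel satisfies (A1), whereas [2] allows Lipschitz kernels. Condition (A2)(iii) holds for $\gamma_n=1/n$ and whenever $\alpha<1$. The nondegeneracy in (A3) is implicit in the proof of [2, Proposition 2.2]. Assumptions (A3) and (A4) are global versions of conditions imposed on $\Omega$ in [2]. As in that paper, stationarity is not assumed.

Write
$$\bar f_n=\mathbb Ef_n,\qquad e_n=f_n-\bar f_n,\qquad \Lambda_n=\sqrt{\gamma_nh_n^{-d}}.$$
For large $n$, the function $\bar f_n$ has a unique maximizer $\bar\theta_n$ on $\Omega$, and
$$\bar\theta_n-\theta=o(h_n).\tag{2}$$
If $f$ has bounded third derivatives and $2a\xi<1$, then $\bar\theta_n-\theta=O(h_n^2)$. Both facts are proved in Lemma 5.2. This bias does not depend on the dependence structure, so we study $\theta_n-\bar\theta_n$.

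Set
$$b=\frac1{\nu+1},\qquad c=\alpha-ad-b,\qquad \varphi(t)=\max\{t/2,\ t-a\},$$
and, for $x\ge0$,
$$\lambda_0=\frac{\alpha-ad}2,\qquad \lambda_1=\frac{\alpha-\min(2ad/\nu,\,b)}2,\qquad \lambda_2(x)=\max\Big\{c,\ \frac{c+\alpha-1+d\min(x,a)}2\Big\}.$$
These are the decay exponents of three sources of error in $f_n$: ordinary sampling noise, many short clusters of observations, and one long cluster within distance $n^{-x}$ of $\theta$. An error of size $n^{-t}$ can move the mode by $n^{-\varphi(t)}$. For $c>0$, define
$$\rho_0=\varphi(\lambda_0),\qquad \rho_1=\varphi(\lambda_1),\qquad \rho_2=\min\{x\ge0:x\ge\varphi(\lambda_2(x))\},\qquad \rho=\min(\rho_0,\rho_1,\rho_2)>0.$$
Solving the piecewise linear inequality gives
$$\rho_2=\begin{cases}\varphi(c)&\text{if }d\le2,\\ \max\{\varphi(c),\ \min(c+\alpha-1,\ (c+\alpha-1+a)/2)\}&\text{if }d=3,\\ c/2&\text{if }d\ge4,\ c\le2a\text{ and }(d-2)c\le2(1-\alpha),\\ \lambda_2(a)-a&\text{otherwise.}\end{cases}$$

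**Theorem 2.1.** *Let (A1)–(A5) hold, with $c>0$. Then, for every $\varepsilon>0$,*
$$\theta_n-\bar\theta_n=O(n^{-\rho+\varepsilon})\quad a.s.$$
*If moreover $\rho_0<\min(\rho_1,\rho_2)$, then*
$$\theta_n-\bar\theta_n=O\Big(\min\big\{(\gamma_nh_n^{-d}\log n)^{1/4},\ (\gamma_nh_n^{-d-2}\log n)^{1/2}\big\}\Big)\quad a.s.$$

**Theorem 2.2.** *Fix $K$, $(\gamma_n)$, $(h_n)$ and $f$ satisfying (A1)–(A3), and fix $\nu>0$.*

*(i) If $c<0$, there is a sequence with common density $f$, satisfying (A4) and (A5), for which $\limsup|\theta_n-\theta|>0$ a.s.*

*(ii) Let $c>0$, and exclude the case*
$$d\ge4,\qquad c<2a,\qquad (d-2)c=2(1-\alpha).\tag{3}$$
*For every $\rho'>\rho$ there is such a sequence for which $\limsup n^{\rho'}|\theta_n-\bar\theta_n|=\infty$ a.s.*

The dependent sequences constructed for Theorem 2.2 are identically distributed but not stationary.

Let $\Sigma=f(\theta)\int\nabla K\,\nabla K^T$. This matrix is positive definite, because an integrable $K\ne0$ cannot be constant along a direction.

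**Theorem 2.3.** *Let (A1)–(A5) hold, and let $f$ have bounded third derivatives. Suppose that $a<\alpha/(d+4)$, $c>0$ and $\rho_0<\min(\rho_1,\rho_2)$. On a possibly enlarged probability space there are independent $\mathcal N(0,\Sigma)$ vectors $\eta_i$ such that, for some $\kappa>0$,*
$$\theta_n-\bar\theta_n=-H^{-1}\sum_{i=1}^nw_{n,i}h_i^{-(d+2)/2}\eta_i+O\Big(n^{-\kappa}\sqrt{\gamma_nh_n^{-d-2}}\Big)\quad a.s.$$

**Corollary 2.1.** *Under the assumptions of Theorem 2.3, put $s_n=\sum_{i\le n}\gamma_i$ and*
$$\mathcal V=\frac{H^{-1}\Sigma H^{-1}}{2-(\alpha-a(d+2))\xi}.$$
*Then $(\gamma_nh_n^{-d-2})^{-1/2}(\theta_n-\bar\theta_n)$ converges in law to $\mathcal N(0,\mathcal V)$. With probability one, the sequence*
$$\frac{\theta_n-\bar\theta_n}{\sqrt{2\gamma_nh_n^{-d-2}\log s_n}}$$
*is bounded, and its limit set is $\{y:y^T\mathcal V^{-1}y\le1\}$.*

For $\gamma_n=1/n$ we have $\log s_n\sim\log\log n$. For $\alpha<1$ we have $\log s_n\sim(1-\alpha)\log n$, so the iterated logarithm becomes a single logarithm. In the statement on the limit set, $\bar\theta_n$ may be replaced by $\theta$ if $h_n^{d+6}=o(\gamma_n\log s_n)$.

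## 3. Examples

These examples are exact evaluations of the formulas above.

**3.1. The usual bandwidth.** Take $\gamma_n=1/n$ and $h_n=n^{-1/(d+6)}$, so that $\rho_0=2/(d+6)$. Then:

- $c>0$ if and only if $\nu>d/6$;
- $\lambda_1>\lambda_0$ if and only if $\nu>\min(2,6/d)$;
- $\lambda_2(a)>\lambda_0$ if and only if $\nu>\min(1+d/3,\,6/d)$.

For $f$ with bounded third derivatives, Theorem 2.3 therefore applies when
$$\nu>\max\{d/6,\ \min(2,6/d)\}.$$
Below this threshold, Theorem 2.2 shows that the rate $n^{-2/(d+6)}$ can fail by a power of $n$. Table 1 gives the whole picture for $d=1$.

| $\nu$ | $(0,\frac16)$ | $(\frac16,\frac34]$ | $[\frac34,1]$ | $[1,2]$ | $[2,\infty)$ |
|---|---|---|---|---|---|
| $\rho$ | consistency can fail | $\frac37-\frac1{2(\nu+1)}$ | $\frac57-\frac1{\nu+1}$ | $\frac5{14}-\frac1{7\nu}$ | $\frac27$ |

TABLE 1. The exact worst-case exponent for $d=1$, $\gamma_n=1/n$ and $h_n=n^{-1/7}$.

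**3.2. A discontinuity.** Take $d=6$, $\alpha=9/10$ and $a=1/15$. As $\nu$ increases through $11/9$, the exponent jumps from $1/40$ to $13/120$. Below this value, a single cluster many bandwidths away from $\theta$ can capture the maximum. Above it, this no longer happens.

**3.3. The conditions of [2].** For $a<\alpha/(d+4)$, assumption (A7)(ii) of [2] reads $a(d-2\nu-6)-\alpha>6$. This is impossible, since $ad<\alpha$.

For $a\ge\alpha/(d+4)$, it reads $a(d\nu-2)-\alpha(d+2)>6$, and this is not sufficient. Let $d=1$ and $\Omega=[-1,1]$, let $f$ and $K$ be standard normal, and take $\gamma_n=1/n$, $h_n=n^{-19/20}$ and $\nu=12$. Here $c=1/20-1/13<0$. Theorem 2.2(i) gives a sequence that meets all the assumptions of [2] and for which $\theta_n$ does not converge to $\theta$. The gap in that proof is the term $\Gamma_{2,n}$, which has order $n\Lambda_n^{-\nu-1}$ up to logarithms and does not tend to zero.

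## 4. Conclusion

Under (A1)–(A5), the worst-case almost sure behaviour of the recursive mode estimator is governed by two explicit numbers. The sign of $c$ decides consistency, and $\rho$ is the exponent of the stochastic error. We do not settle consistency when $c=0$, or sharpness on the surface (3). Nor do we determine the logarithmic factors when dependence dominates, or treat kernels that are only Lipschitz.

## 5. Proofs

The letters $C$ and $\kappa$ denote positive constants that may change from line to line. Put $N_n=\min(n,\lceil1/\gamma_n\rceil)\asymp1/\gamma_n$. Besides Bernstein's inequality, we use the following known results.

**(T1)** ([5, Lemma 2.2]) For bounded random elements $U,V$ of a separable Hilbert space,
$$|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|\le C\,\alpha(\sigma(U),\sigma(V))\,\|U\|_\infty\|V\|_\infty,$$
where $C$ is universal.

**(T2)** (Kolmogorov; [18, Theorem 5.2.2]) Let $S_n$ be a sum of independent centered variables, with total variance $\sigma_n^2$, each bounded by $\epsilon_n\sigma_n$. If $y_n\to\infty$ and $\epsilon_ny_n\to0$, then $\log\mathbb P(S_n>y_n\sigma_n)\sim-y_n^2/2$.

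**(T3)** ([21]) If $V_1,\dots,V_m$ are complex variables of modulus at most one, depending on successive groups of observations separated by at least $L$, then $|\mathbb E\prod V_j-\prod\mathbb EV_j|\le16m\,\alpha(L)$.

**(T4)** (Berbee's lemma, iterated; [15, Chapter 5]) Let $T_j$ take at most $r_j$ values. On an enlarged space there are independent $T_j^*$, with $T_j^*$ distributed as $T_j$, such that
$$\mathbb P(T_j^*\ne T_j)\le2r_j\,\alpha\big(\sigma(T_1,\dots,T_{j-1}),\sigma(T_j)\big).$$
The right side is a bound for the corresponding absolute regularity coefficient.

**(T5)** ([19]) Two laws on $\mathbb R^d$ at Prokhorov distance less than $\epsilon$ can be coupled to differ by at most $\epsilon$, except with probability at most $\epsilon$.

**Lemma 5.1** ([12]). *Let $(v_n)\in\mathcal{GS}(v^*)$ and $m>0$, with $m>v^*\xi$. Then*
$$v_n\pi_n^m\sum_{i\le n}\pi_i^{-m}\frac{\gamma_i}{v_i}\to\frac1{m-v^*\xi}.$$
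*The limit is zero if the summands are multiplied by a null sequence. Also $v_n\pi_n^m\to0$.*

The left side satisfies $x_n=(1-(m-v^*\xi+o(1))\gamma_n)x_{n-1}+\gamma_n$, so the lemma holds for all $\alpha\in(0,1]$. We record that
$$\sum_iw_{n,i}^2h_i^{-d}\asymp\Lambda_n^2,\qquad \pi_n=o(\Lambda_n),\qquad \max_iw_{n,i}h_i^{-d}=O(n^{-\kappa}\Lambda_n).\tag{4}$$
For the last bound, choose $t\in(\lambda_0,2\lambda_0)$ with $t\xi<1$. Then $\gamma_ih_i^{-d}\le Ci^{-t}$, and $\pi_i^{-1}i^{-t}$ eventually increases to infinity.

**Lemma 5.2.** *For large $n$, the maximizer $\bar\theta_n$ is unique and interior to $\Omega$, and*
$$\bar f_n(\bar\theta_n)-\bar f_n(y)\ge|y-\bar\theta_n|^2/C,\qquad y\in\Omega.\tag{5}$$
*The bias bounds stated in Section 2 hold.*

*Proof.* We have $\bar f_n=\sum_iw_{n,i}K_{h_i}*f$ and $\sum_iw_{n,i}=1-O(\pi_n)$. Hence $\bar f_n\to f$ in $C^2$ on compact sets. With (A3), this gives the first assertions, together with $|\bar\theta_n-\theta|\le C|\nabla\bar f_n(\theta)|$.

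Since $\nabla f(\theta)=0$ and $\int zK=0$, we have $\nabla(K_h*f)(\theta)=o(h)$. This improves to $O(h^2)$ when the third derivatives are bounded. Apply Lemma 5.1. ∎

**Lemma 5.3.** *Let $(t_n)$ and $(u_n)$ be $\mathcal{GS}$ sequences with $(t_nu_n)\in\mathcal{GS}(-u^*)$ and $u^*\le\lambda_0$. Let $\|\cdot\|_k$ be seminorms that are eventually nonincreasing in $k$. If*
$$\max_{k<j\le k+N_k}\Big\|\sum_{i=k+1}^jY_i\Big\|_k=O(u_k/\gamma_k),$$
*then $\|\sum_{i\le n}w_{n,i}t_iY_i\|_n=O(t_nu_n)$.*

*Proof.* A fixed number of initial terms contributes $O(\pi_n)$. Cut the other indices into consecutive windows $(k,k+N_k]$. Successive values of $i\mapsto w_{n,i}t_i$ have ratio $1+O(\gamma_i)$. Their maximum and total variation on a window are therefore $O(w_{n,k}t_k)$.

By summation by parts, a window contributes $O(w_{n,k}t_ku_k/\gamma_k)$. For a complete window this is at most $C\sum w_{n,i}t_iu_i$, the sum being over that window. For the last window it is $O(t_nu_n)$. Lemma 5.1 concludes. ∎

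A union bound in the Fuk–Nagaev inequality of [15] multiplies its polynomial term by the number of points, which would lose the exponent. The next lemma avoids this. Its proof combines (T1) with the logarithmic potential used for exponential weights [4].

**Lemma 5.4.** *Let $U_1,\dots,U_m$ be centered random elements of a separable Hilbert space $\mathcal H$, with $\|U_j\|\le1$ and $\alpha(\sigma(U_1,\dots,U_{j-1}),\sigma(U_j))\le\bar\alpha$. For $l\le J$ and $j\le m$, let $\phi_{l,j}$ be fixed vectors of norm at most one. Put $z_{l,j}=\langle\phi_{l,j},U_j\rangle$ and $\sigma_{l,j}^2=\mathbb Ez_{l,j}^2$. Then, for every $y$,*
$$\mathbb P\Big(\max_{l\le J}\sum_j(z_{l,j}-\sigma_{l,j}^2)\ge y\Big)\le2Je^{-y}+Cm\bar\alpha.$$

*Proof.* Let $g_{l,j}=\exp\big(-y+\sum_{i\le j}(z_{l,i}-\sigma_{l,i}^2)\big)$ and $G_j=\sum_lg_{l,j}$. For $|z|\le1$,
$$e^{z-\sigma^2}-1\le e^{-\sigma^2}(z+z^2-\sigma^2).$$
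By concavity of the logarithm,
$$\log(1+G_j)-\log(1+G_{j-1})\le\sum_la_l\,(z_{l,j}+z_{l,j}^2-\sigma_{l,j}^2),\qquad a_l=\frac{g_{l,j-1}e^{-\sigma_{l,j}^2}}{1+G_{j-1}}.$$
The $a_l$ are nonnegative, depend only on $U_1,\dots,U_{j-1}$, and have sum at most one.

In $\mathcal H\oplus(\mathcal H\otimes\mathcal H)$, the right side equals $\langle A,V-\mathbb EV\rangle$, where
$$A=\sum_la_l(\phi_{l,j},\phi_{l,j}\otimes\phi_{l,j}),\qquad V=(U_j,U_j\otimes U_j).$$
Both have norm at most $\sqrt2$, so by (T1) the expectation is at most $C\bar\alpha$. Summing over $j$ gives $\mathbb E\log(1+G_m)\le Je^{-y}+Cm\bar\alpha$. On the event in the statement, $G_m\ge1$. Markov's inequality concludes. ∎

Fix $x\ge0$, a small $\varepsilon>0$, and a partial derivative $G$ of $K$ of order at most two. Let $D_n(x)$ be the cube with center $\theta$ and half-side $\operatorname{diam}(\Omega)\,n^{-\min(x,a)}+h_n$. Put
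$$Y_i(y)=h_i^{-d/2}\Big\{G\Big(\frac{y-X_i}{h_i}\Big)-\mathbb EG\Big(\frac{y-X_i}{h_i}\Big)\Big\},$$
$$p=h_n^d,\qquad M=|D_n(x)|/p\ge1,\qquad L=\lceil n^{b+\varepsilon}\rceil,$$
$$v=1+\sum_{k=1}^L\min(p,k^{-\nu}/p),\qquad B^2=L/p+\min(L^2/p,\ n^{1+\varepsilon}LMp).$$
Cut $(n,4n]$ into consecutive blocks $I_j$ of length $L$, the last possibly shorter. Call a set *admissible* if it is a union of blocks and of at most two subintervals of blocks.

**Lemma 5.5.** *Given $O(n^2)$ admissible sets, with probability $1-O(n^{-\varepsilon})$ each of them satisfies*
$$\sup_{y\in D_n(x)}\Big|\sum_{i\in I}Y_i(y)\Big|\le C\big(\sqrt{|I|\,v\log n}+B\log n\big).$$

*Proof.* Use the Hilbert norm
$$\|g\|^2=\sum_{|\mu|\le k_d}h_n^{2|\mu|-d}\int_{D_n(x)}|\partial^\mu g|^2.$$
After rescaling by $h_n$, every point of $D_n(x)$ lies in a unit cube contained in $D_n(x)$. Sobolev's inequality thus gives $|g(y)|\le C\|g\|$, uniformly in $n$.

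By (A1), (A3) and (A4), for distinct $i,l\in(n,4n]$,
$$\|Y_i\|^2\le C/p,\qquad \mathbb E|\langle Y_i,Y_l\rangle|\le CMp,\qquad \mathbb EY_i(y)^2\le C.$$
Following Masry [10], we bound covariances by the smaller of the density bound and the mixing bound:
$$|\mathbb EY_i(y)Y_l(y)|\le C\min(p,\ |i-l|^{-\nu}/p).\tag{6}$$

Let $V_j=\sum_{i\in I_j}Y_i$ and $Q_j=\sum_{i\ne l\in I_j}|\langle Y_i,Y_l\rangle|$. Every partial sum within $I_j$ has squared norm at most $CL/p+Q_j$. Moreover,
$$Q_j\le CL^2/p,\qquad \sum_j\mathbb EQ_j\le CnLMp.$$
Let $E_j=\{Q_j>C_1B^2\}$, with $C_1$ large. If the minimum in $B^2$ is its first term, these events are empty. Otherwise $\sum_j\mathbb EQ_j\le Cn^{-\varepsilon}B^2$. In both cases,
$$\sum_j\mathbb P(E_j)\le Cn^{-\varepsilon},\qquad \sum_j\mathbb E\|V_j\|\mathbf 1_{E_j}\le C\sum_j\mathbb EQ_j\mathbf 1_{E_j}/B\le CB.$$

Put $U_j=V_j\mathbf 1_{E_j^c}-\mathbb EV_j\mathbf 1_{E_j^c}$. Then $\|U_j\|\le CB$, and (6) gives $\mathbb EU_j(y)^2\le\mathbb EV_j(y)^2\le C|I_j|v$. Outside $\bigcup_jE_j$, the sum over an admissible set $I$ differs from $\sum_{I_j\subset I}U_j$ by $O(B)$ in norm.

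Apply Lemma 5.4 separately to the odd and the even blocks, after dividing the $U_j$ by $CB$. The index $l$ runs over the two signs, the given sets $I$, and the points $y$ of a net of mesh $n^{-4}$. Choose the vectors so that
$$z_{l,j}=\pm\,t_I\,U_j(y)\,\mathbf 1_{I_j\subset I},\qquad t_I=\min\Big\{\frac1{CB},\ \sqrt{\frac{\log n}{|I|v}}\Big\}.$$
The number of indices is polynomial in $n$, and $m\bar\alpha\le CnL^{-\nu-1}\le Cn^{-\varepsilon}$. Taking the level in Lemma 5.4 to be a large multiple of $\log n$, we bound the sums by $C(t_I|I|v+t_I^{-1}\log n)$ on the net. This is the required bound. The sums of the $Y_i$ have Lipschitz constants $O(n^{5/2})$, so it extends to $D_n(x)$. ∎

**Lemma 5.6.** *Let $c>0$, $x\ge0$ and $\varepsilon>0$, and put $\lambda(x)=\min\{\lambda_0,\lambda_1,\lambda_2(x)\}$. Define $\Delta_n(x)=\Lambda_n\sqrt{\log n}$ if $\lambda_0<\min\{\lambda_1,\lambda_2(x)\}$, and $\Delta_n(x)=n^{-\lambda(x)+\varepsilon}$ otherwise. Then, for $|\mu|\le2$,*
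$$h_n^{|\mu|}\sup_{D_n(x)}|\partial^\mu e_n|=O(\Delta_n(x))\quad a.s.$$

*Proof.* Since $M=n^{d(a-\min(x,a))+o(1)}$,
$$\gamma_n^2B^2/p\le n^{O(\varepsilon)}\big(n^{-2\lambda_0-c}+n^{-2\lambda_2(x)}\big).\tag{7}$$
If $\nu>1$, splitting the sum at $k=p^{-2/\nu}$ gives $v-1\le Cp\min(L,p^{-2/\nu})$. If $\nu\le1$, then $v-1\le C\min(Lp,\ L^{1-\nu}p^{-1}\log n)$, and $nL^{1-\nu}\le L^2$. Therefore
$$\gamma_n(v-1)/p\le n^{-2\lambda_1+O(\varepsilon)}\quad(\nu>1),\qquad n(v-1)\le CB^2\log n\quad(\nu\le1).\tag{8}$$
With a sufficiently small $\varepsilon$ in the definition of $L$, it follows that
$$\gamma_np^{-1/2}\big(\sqrt{N_nv\log n}+B\log n\big)=O(\Delta_n(x)).$$

Apply Lemma 5.5, with $G=\partial^\mu K$, to all intervals in $(n,4n]$, and use the Borel–Cantelli lemma along $n=2^j$. This verifies the hypothesis of Lemma 5.3 almost surely, for the supremum norm on $D_k(x)$ and $u_k=h_k^{d/2}\Delta_k(x)$. Take $t_i=h_i^{-d/2-|\mu|}$ in that lemma. ∎

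**Proof of Theorem 2.1.** Write $\delta_n=|\theta_n-\bar\theta_n|$. By (5) and the definition of $\theta_n$,
$$\delta_n^2/C\le e_n(\theta_n)-e_n(\bar\theta_n).$$
Suppose that, almost surely, $\theta_n\in D_n(x)$ for large $n$. This cube is convex and contains $\bar\theta_n$. By Lemma 5.6, the right side is $O(\Delta_n(x)\min\{1,\delta_n/h_n\})$. Hence
$$\delta_n=O\big(\min\{\Delta_n(x)^{1/2},\ \Delta_n(x)/h_n\}\big)\quad a.s.\tag{9}$$

Let $x^*$ be the supremum of the $x$ for which $\delta_n=O(n^{-x})$ a.s. Since $\Omega\subset D_n(0)$, (9) gives $x^*>0$. For any $x<x^*$, (2) shows that $\theta_n\in D_n(x)$ eventually, and then (9) gives $x^*\ge\varphi(\lambda(x))$. If $x^*$ is finite, letting $x\uparrow x^*$ yields $x^*\ge\varphi(\lambda(x^*))$. Thus $x^*\ge\rho$.

If $\rho_0<\min(\rho_1,\rho_2)$, then $\lambda_0<\lambda_1$ and $\varphi(\lambda_0)=\rho_0<\varphi(\lambda_2(\rho_0))$. So $\lambda_0<\lambda_2(x)$ for $x$ slightly smaller than $\rho_0$. Applying (9) at this $x$ proves the second assertion. ∎

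**Proof of Theorem 2.2.** We use independent observations when $\rho=\rho_0$, and clustered observations in the other cases. Rare long excursions are a classical source of counterexamples under mixing; see [6]. Here they must also respect (A4).

*Step 1: independent observations with $\lambda_0\ge2a$.* Independent observations satisfy (A5) for every $\nu$. Hence Lemma 5.6 holds with $\Delta_n(0)=\Lambda_n\sqrt{\log n}$, and $\nabla^2f_n=O(n^\varepsilon)$ on $D_n(0)$ a.s. Eventually $\nabla f_n(\theta_n)=0=\nabla\bar f_n(\bar\theta_n)$, so
$$|\nabla e_n(\bar\theta_n)|=O(n^\varepsilon\delta_n)\quad a.s.$$
By (4), Lemma 5.1 and Lyapunov's theorem, $h_n\Lambda_n^{-1}\nabla e_n(\bar\theta_n)$ has a nondegenerate normal limit. Since $\rho_0=\lambda_0-a$, the event $|\nabla e_n(\bar\theta_n)|\ge n^{-\rho_0-\varepsilon}$ has probability tending to one. It therefore occurs infinitely often a.s., which proves the claim for $\rho'>\rho_0$.

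*Step 2: independent observations with $\lambda_0<2a$.* Now $\rho_0=\lambda_0/2<a$. Choose $\rho_0<x<x'<\min(a,\rho')$ and $0<2\varepsilon<d(x'-x)$. Uniformly on the ball $\mathcal B(\theta,n^{-x})$,
$$\operatorname{Var}e_n(y)\sim\sigma_n^2:=f(\theta)\int K^2\,\sum_iw_{n,i}^2h_i^{-d}\asymp\Lambda_n^2.$$
Cover $\mathcal B(\theta,n^{-x'})$ by a net of mesh $h_n/\log n$, which needs $n^{d(a-x')+o(1)}$ points. By (4), (T2) and the gradient bound of Lemma 5.6, with probability tending to one,
$$\sup_{\mathcal B(\theta,n^{-x'})}e_n\le\sigma_n\sqrt{2(d(a-x')+\varepsilon)\log n}.\tag{10}$$

Next choose $n^{d(a-x)+o(1)}$ points $y_j\in\mathcal B(\theta,n^{-x})$, at mutual distances at least $2h_n\log n$. Let $z_{ij}=w_{n,i}K_{h_i}(y_j-X_i)\mathbf 1_{|y_j-X_i|<h_n\log n}$. For small $\kappa$, Lemma 5.1 bounds the variance of the omitted part of $f_n(y_j)$ by
$$C\sum_iw_{n,i}^2h_i^{-d}\Big(\frac{h_i}{h_n\log n}\Big)^\kappa=o(\sigma_n^2).$$
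By Bernstein's inequality, the centered omitted parts are $o(\sigma_n\sqrt{\log n})$ in probability, uniformly in $j$.

For each $i$, at most one $z_{ij}$ is nonzero. If $\phi_j\ge0$ are nonincreasing and $\phi_j(0)=1$, then
$$\mathbb E\prod_j\phi_j(z_{ij})=1-\sum_j\big(1-\mathbb E\phi_j(z_{ij})\big)\le\prod_j\mathbb E\phi_j(z_{ij}).$$
This is the usual negative association argument [8]. By homogeneity, the inequality between the extreme terms holds without the normalization. Applying it successively in $i$ gives
$$\mathbb P\Big(\sum_iz_{ij}\le t_j\text{ for all }j\Big)\le\prod_j\mathbb P\Big(\sum_iz_{ij}\le t_j\Big).$$
By (T2), each centered sum exceeds $\sigma_n\sqrt{2(d(a-x)-\varepsilon)\log n}$ with probability $n^{-d(a-x)+\varepsilon+o(1)}$. So at least one does, with probability tending to one.

This level exceeds that of (10) by a multiple of $\sigma_n\sqrt{\log n}$. The oscillation of $\bar f_n$ on $\mathcal B(\theta,n^{-x})$ is only $O(n^{-2x})=o(\sigma_n)$. Hence $|\theta_n-\theta|>n^{-x'}$ with probability tending to one, and thus infinitely often a.s. By (2), the claim follows.

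*Step 3: parameters for the dependent cases.* Suppose that $c>0$ and $\rho<\rho_0$. We use *design I* if $\rho=\rho_2$, and *design II* if $\rho=\rho_1<\rho_2$. Choose $x\ne a$ with $\rho<x<\min(\rho',\rho_0)$ such that
$$\lambda_*<x+\min(x,a)<\lambda_0,\tag{11}$$
where $\lambda_*=\lambda_2(x)$ in design I and $\lambda_*=\lambda_1$ in design II.

The second inequality is just $x<\rho_0$. The first holds for all $x>\rho$ in design II. In design I, it holds for all $x>\rho_2$ if $d\le3$ or $\rho_2\ge a$. In the remaining case $\rho_2=c/2<a$, and the exclusion of (3) gives $\lambda_2(x)=c$ near $c/2$. So it holds for $x$ slightly above $\rho_2$.

In design II we have $\rho_1<\rho_2\le\varphi(\lambda_2(a))$, so $\lambda_1<\lambda_2(a)=\max\{c,\ \alpha-(1+b)/2\}$. If $2ad/\nu\ge b$, then $2ad\ge1-b$ and $\lambda_2(a)=\alpha-(1+b)/2\le\lambda_1$, a contradiction. Hence $2ad/\nu<b$ and $\lambda_2(a)=c$. The inequality $\lambda_1<c$ then gives
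$$\alpha>2ad+2ad/\nu.\tag{12}$$

For part (i) we use design I with $x=0$. We first increase $\nu$, if necessary, so that $b<\alpha$ while $c<0$ still holds. Then $\lambda_*=\lambda_2(0)<0$.

*Step 4: construction.* Let $n_k\ge e^k$ increase rapidly, with $n_{k+1}>2n_k$, and start at a large $k$. At stage $k$, write $n=n_k$, $h=h_n$ and $p=h^d$. Put $r=n^{-x}$ if $0<x<a$, and $r=h$ if $x>a$. In part (i), $r$ is a small constant. In all cases $f$ is bounded away from zero on the region used below. Define:

| | $\ell$ | $q$ | $m$ | $V$ |
|---|---|---|---|---|
| design I | $\lceil n^b\rceil$ | $\ell/n$ | $\lfloor n/(k\ell)\rfloor$ | $r^d$ |
| design II | $\lceil p^{-2/\nu}\rceil$ | $p^2$ | $\lfloor N_n/(k\ell)\rfloor$ | $p$ |

Put $s=\min\{1,\sqrt{pV/q}\}$. In design I, $mq\sim1/k$. In design II, $s=1$ and $mq\to\infty$ by (12).

Let $u_z$ be the uniform density on $\mathcal B(z,h)$. Let $\tilde K$ be the convolution of $K$ with the uniform density on the unit ball. Fix $z_0$ and $z_1$ with $\nabla\tilde K(z_0)\ne0$ and $\tilde K(z_1)>0$, and fix a unit vector $\mathbf e$. Define a location $Z$ as follows.

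- If $x>a$, then $Z=\theta-hz_0$.
- If $x<a$, then $Z$ is uniform on $\mathcal B(\theta+3r\mathbf e,r)$ in design I, and $Z=\theta+3r\mathbf e$ in design II.

The density $\bar u=\mathbb Eu_Z$ is at most $C/V$, and $qs/V\le\sqrt q\to0$. Hence
$$g=\frac{f-qs\bar u}{1-qs}$$
is a probability density, bounded uniformly in $k$.

Cut $(n,n+m\ell]$ into $m$ blocks $I_j$ of length $\ell$. For each block, independently draw $A_j\sim\text{Bernoulli}(q)$ and a copy $Z_j$ of $Z$. Given these, the observations in $I_j$ are independent with density
$$(1-sA_j)g+sA_ju_{Z_j}.$$
Different blocks are independent. All observations outside the stages are independent with density $f$.

Every $X_i$ has density $f$. The bivariate densities are at most $C(1+qs/V+qs^2/(pV))\le C$, so (A4) holds. The past up to time $i$ and the future from time $i+j$ are independent unless one block contains both times. In that case $j<\ell$, and the block coincides with an independent sample from $g$ except with probability $q$. The mixing coefficient is then at most $3q\le C\ell^{-\nu}\le Cj^{-\nu}$. So (A5) holds.

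*Step 5: the perturbation of $f_n$.* Put $S_0=\gamma_n\ell s/p$. Let $S=S_0$ in design I and $S=S_0\sqrt{mq}$ in design II. In both designs $S=n^{-\lambda_*+o(1)}$, so $S\ge n^\kappa\Lambda_n$.

Let $\mathcal A$ be generated by the pairs $(A_j,Z_j)$ of stage $k$. In design I, work on the event that some $A_j$ equals one, which has probability $\sim1/k$, and let $J$ be the first such index. In design II, let $J=m$. Let $t$ be the last time in $I_J$. Given $\mathcal A$, stage $k$ contributes to the mean of $f_t-\bar f_t$ the function
$$\Phi=\sum_{j\le J}\Big(A_j\psi_{j,Z_j}-q\int\psi_{j,z}\,\mathbb P_Z(dz)\Big),\qquad \psi_{j,z}=s\sum_{i\in I_j}w_{t,i}K_{h_i}*(u_z-g).$$

Use the Hilbert norm $\|\psi\|_*^2=\sum_{|\mu|\le k_d+1}h^{2|\mu|-d}\int_{\mathbb R^d}|\partial^\mu\psi|^2$, which controls $\sup|\psi|+h\sup|\nabla\psi|$. Throughout the stage, $h_i\sim h$, $\gamma_i\sim\gamma_n$ and $\|K_{h_i}*g\|_*=O(p^{-1/2})$. Hence $\|\psi_{j,z}\|_*\le CS_0$. If $I_j$ lies within $o(N_n)$ of $t$, then also $w_{t,i}\sim\gamma_n$, and
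$$\big\|\psi_{j,z}-S_0\tilde K((\cdot-z)/h)\big\|_*=o(S_0).$$
This applies to $j=J$ in design I, because $b<\alpha$, and to all $j$ in design II.

In design I, the terms carrying the factor $q$ have total norm $O(mqS_0)=o(S)$. In design II, the variable $\chi=\sum_j(A_j-q)/\sqrt{mq}$ is asymptotically standard normal, and independence gives
$$\mathbb E\big\|\Phi-S\chi\tilde K((\cdot-Z)/h)\big\|_*^2=o(S^2).$$
In either design, then, on an $\mathcal A$-measurable event of probability at least $1/(Ck)$,
$$\big\|\Phi-S\chi\tilde K((\cdot-Z_J)/h)\big\|_*=o(S),\qquad 1\le\chi\le2,$$
where $\chi=1$ in design I.

It remains to control the conditional fluctuations of the terms with $i>2n_{k-1}$, which are independent given $\mathcal A$. On the above event, the number of times $i\le t$ in blocks with $A_j=1$ is $\ell$ in design I, and $O(N_np^2)$ in design II. Each adds at most $Cs\gamma_n^2/p^2$ to the conditional variance. By (4), the conditional variances of these parts of $f_t(y)$ and $h\nabla f_t(y)$ are $O((1+S)\Lambda_n^2)$, and the summands are $O(n^{-\kappa}\Lambda_n)$. Bernstein's inequality on a polynomial net bounds the fluctuations on $\Omega$ by
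$$O\big(\Lambda_n\sqrt{(1+S)\log n}\big)=o(S),$$
with conditional probability tending to one.

The terms with $i\le2n_{k-1}$ contribute at most $C_{k-1}\pi_n$ to $f_t-\bar f_t$ and its gradient, for a nonrandom $C_{k-1}$. By (4), this is at most $\Lambda_n$ if $n_k$ is chosen large enough.

We have obtained independent events of probabilities at least $1/(Ck)$ on which
$$f_t=\bar f_t+S\chi\tilde K((\cdot-Z_J)/h)+R,\qquad \sup_\Omega(|R|+h|\nabla R|)=o(S).\tag{13}$$
By the Borel–Cantelli lemma, infinitely many of them occur a.s.

*Step 6: displacement of the mode.* Suppose that $x<a$. Then $r^2=o(S)$, by (11) in part (ii) and because $S\to\infty$ in part (i). By (13),
$$f_t(Z_J+hz_1)\ge\bar f_t(\bar\theta_t)-Cr^2+S(\tilde K(z_1)-o(1)).$$
On $\mathcal B(\theta,r)$ we have $|y-Z_J|/h\ge r/h\to\infty$, so $f_t\le\bar f_t(\bar\theta_t)+o(S)$ there. Hence $|\theta_t-\theta|>r$. This proves (i) and, with (2), proves (ii) in this case.

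Suppose that $x>a$. Uniformly on $\mathcal B(\bar\theta_t,n^{-x})$, we have $(y-Z_J)/h\to z_0$ and $|\nabla\bar f_t|\le Cn^{-x}$. By (11) and (13), $|\nabla f_t|\ge S/(Ch)-Cn^{-x}>0$ on this ball. The ball is interior to $\Omega$, so it does not contain $\theta_t$. Since $x<\rho'$, the proof is complete. ∎

**Proof of Theorem 2.3.** Here $\rho=\rho_0=\lambda_0-a>a$, so $\lambda_0<\min\{\lambda_1,\lambda_2(a)\}$. Also $2a\xi<1$, because $2a<\lambda_0$. Steps 2 and 3 follow the blocking and coupling strategy of Berkes and Philipp [3].

*Step 1: linearization.* Theorem 2.1 and Lemma 5.2 give
$$\delta_n=O\big(\Lambda_nh_n^{-1}\sqrt{\log n}\big),\qquad |\theta_n-\theta|=O(n^{-\kappa}h_n)\quad a.s.$$
On $D_n(a)$ we have $\nabla^2\bar f_n=H+O(n^{-\kappa})$ and, by Lemma 5.6, $\nabla^2e_n=O(\Lambda_nh_n^{-2}\sqrt{\log n})$. For large $n$,
$$0=\big[\nabla\bar f_n(\theta_n)-\nabla\bar f_n(\bar\theta_n)\big]+\nabla e_n(\theta)+\big[\nabla e_n(\theta_n)-\nabla e_n(\theta)\big].$$
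Therefore
$$\theta_n-\bar\theta_n=-H^{-1}\sum_iw_{n,i}h_i^{-(d+2)/2}\zeta_i+O(n^{-\kappa}\Lambda_n/h_n)\quad a.s.,\tag{14}$$
where $\zeta_i$ is the vector of the variables $Y_i(\theta)$ for $G=\partial_1K,\dots,\partial_dK$. Note that $\mathbb E\zeta_i\zeta_i^T=\Sigma+O(h_i)$.

*Step 2: normal approximation on an interval.* Write $N=N_n$ and take $x=a$ in Lemma 5.5. By (7) and (8), there is $\kappa_0>0$ such that, for all small $\varepsilon$ and large $n$,
$$v-1\le n^{-\kappa_0},\qquad B^2\le Nn^{-\kappa_0}.\tag{15}$$
Fix $\varepsilon<\kappa_0/4$ such that (15) also holds for the quantities $L',v',B'$ defined with $3\varepsilon$.

Let $I\subset(n,2n]$ be an interval of length $P\in[Nn^{-\kappa_0/2},N]$. We claim that $P^{-1/2}\sum_I\zeta_i$ is within Prokhorov distance $O(n^{-\kappa_1})$ of $\mathcal N(0,\Sigma)$, for some $\kappa_1>0$ not depending on $I$.

Delete from $I$ its incomplete blocks, every $\lceil n^\varepsilon\rceil$-th block, and the final incomplete group of blocks. The deleted set is admissible and has $O(Pn^{-\varepsilon})$ elements. By Lemma 5.5, its sum is $O(\sqrt P\,n^{-\varepsilon/3})$ with probability $1-O(n^{-\varepsilon})$. What remains consists of groups of a common length $\ell\le L'$, separated by blocks of length $L$.

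Let $V$ be the sum over one group. By (6) and (15), $\mathbb EVV^T=\ell(\Sigma+O(n^{-\kappa}))$. We also have
$$\mathbb E|V|^2\mathbf 1_{|V|>CB'}=O(\ell n^{-\kappa_0}).\tag{16}$$
Indeed, if $B'^2\ge L'^2/p$, the event is empty. Otherwise $B'^2\ge nL'p$, so $\ell p\le n^{-\kappa_0}$. On the event, $|V|^2\le2\sum_{i\ne l}|\zeta_i||\zeta_l|$, and this sum has expectation $O(\ell^2p)$ by (A4).

Since $B'^2/P$ and $\ell/P$ are $O(n^{-\kappa_0/2})$, Taylor's formula and (16) give
$$\Big|\mathbb Ee^{\mathrm iu\cdot V/\sqrt P}-e^{-\ell u^T\Sigma u/(2P)}\Big|\le C\,\frac\ell P\,n^{-\kappa}(1+|u|^4).$$
By (T3), factorizing over the groups costs $O(nL^{-\nu-1})=O(n^{-\varepsilon})$. So the characteristic function of the normalized remaining sum differs from $e^{-u^T\Sigma u/2}$ by $O(n^{-\kappa}(1+|u|^4))$.

Convolve both laws with $\mathcal N(0,\sigma^2I_d)$. By Fourier inversion, their densities differ by $O(n^{-\kappa}\sigma^{-d-4})$. The Gaussian law has mass $O(1/n)$ outside $\{|y|\le\log n\}$, so the total variation distance is $O(n^{-\kappa}\sigma^{-d-4}\log^dn+1/n)$. The convolution moves each law by $O(\sqrt\sigma)$ in Prokhorov distance. Taking $\sigma$ to be a small negative power of $n$ proves the claim.

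*Step 3: coupling.* Fix $\omega>0$, small compared with $\kappa_0$, $\kappa_1$, $a$ and $\alpha-b$. For each dyadic $n$, cut $(n,2n]$ alternately into gaps of length $\lceil Nn^{-6\omega}\rceil$ and long intervals of length $P=\lceil Nn^{-2\omega}\rceil$. Begin with a gap, and leave a remainder of length at most $2P$.

By Lemma 5.5 and (15), almost surely for large $n$:

- every interval of length at most $2P$ has sum $O(\sqrt{P\log n})$;
- every gap has sum $O(\sqrt N\,n^{-3\omega}\sqrt{\log n})$.

Let $T_j$ be the sum over the $j$-th long interval, divided by $\sqrt P$. Define $\tilde T_j$ by rounding $T_j$ to the lattice $n^{-2\omega}\mathbb Z^d$ if $|T_j|\le\log n$, and put $\tilde T_j=0$ otherwise. It takes $O(n^{3d\omega})$ values.

By (T4), there are independent copies $T_j^*$ of the $\tilde T_j$ whose probabilities of disagreement, summed over $(n,2n]$, are at most
$$C(n/P)\,n^{3d\omega}(Nn^{-6\omega})^{-\nu}=n^{1-\alpha(\nu+1)+O(\omega)}.$$
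This is summable over dyadic $n$, since $\alpha>b$. So $T_j^*=\tilde T_j$ for all but finitely many $j$.

By Step 2 and (T5), we can use independent randomization to construct $\Gamma_j\sim\mathcal N(0,\Sigma)$ such that the pairs $(T_j^*,\Gamma_j)$ are independent and
$$\mathbb P(|T_j^*-\Gamma_j|>Cn^{-2\omega})\le Cn^{-\kappa_1}.$$
Call $j$ bad if this event occurs. Using Gaussian bridges, construct independent $\mathcal N(0,\Sigma)$ vectors $\eta_i$ whose sum over the $j$-th long interval is $\sqrt P\,\Gamma_j$. By Gaussian tail bounds, the $\eta_i$ satisfy the two estimates listed above.

A window $(k,k+N_k]$, with $k\in(n,2n]$, meets $O(n^{2\omega})$ gaps and long intervals. It contains $J$ or more bad intervals with probability $O(n^{J(2\omega-\kappa_1)})$. For a large fixed $J$ this is summable in $k$. So the number of bad intervals per window is eventually bounded.

Consider a partial sum of $\zeta_i-\eta_i$ in such a window. The good intervals contribute $O(\sqrt P)$. The bad intervals, the remainders and the incomplete end pieces contribute $O(\sqrt P\log n)$. The gaps contribute $O(\sqrt N\,n^{-\omega}\sqrt{\log n})$. Thus
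$$\max_{k<j\le k+N_k}\Big|\sum_{i=k+1}^j(\zeta_i-\eta_i)\Big|=O\big(\gamma_k^{-1/2}k^{-\omega/2}\big)\quad a.s.$$
Lemma 5.3, with $t_i=h_i^{-(d+2)/2}$ and $u_k=\gamma_k^{1/2}k^{-\omega/2}$, lets us replace $\zeta_i$ by $\eta_i$ in (14). ∎

**Proof of Corollary 2.1.** Put $\tau_n=\sum_{i\le n}\pi_i^{-2}\gamma_i^2h_i^{-d-2}$. The Gaussian sum in Theorem 2.3 can be written as $\pi_n\Sigma^{1/2}W(\tau_n)$, where $W$ is a standard Brownian motion in $\mathbb R^d$. By Lemma 5.1,
$$\pi_n^2\tau_n\sim\frac{\gamma_nh_n^{-d-2}}{2-2\rho_0\xi},\qquad 2\rho_0=\alpha-a(d+2).$$
This gives the normal limit. It also gives $\tau_n/\tau_{n-1}=1+(2-2\rho_0\xi+o(1))\gamma_n$. Hence $\tau_n\to\infty$, $\tau_n/\tau_{n-1}\to1$ and $\log\log\tau_n\sim\log s_n$.

By the compact law of the iterated logarithm, $W(t)/\sqrt{2t\log\log t}$ is almost surely bounded as $t\to\infty$, with the unit ball as limit set. The limit set is the same along $(\tau_n)$, because successive ratios tend to one. The result follows. ∎
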